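# Universality of the Random Design for Sparse Group Testing with Finitely Divisible Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless group testing with at most $d$ defectives, an arbitrary prior on the defective set, and a limit of $\gamma$ tests per item. Suppose that some algorithm, possibly adaptive and tailored to the prior, uses $T_0$ tests. We compare it with the non-adaptive design that places each item in $\gamma$ random tests. For $\gamma\ge3$ and fixed $a\in(1,2]$ and $\epsilon>0$, this design matches the algorithm's error probability to within $\epsilon$ using $O(T_0+\gamma^2d^{1+a/(\gamma-1)})$ tests. If $\gamma\to\infty$ and $T_0\ge\gamma^2d^{1+\Omega(1)}$, then $(1+o(1))T_0$ tests suffice. Only the decoder uses the prior, and it need not be efficient. For fixed $\gamma$, the exponent of $d$ cannot be reduced below $1+1/(\gamma-1)$. The proof combines a local counting bound with a moment inequality for arbitrary set families. For families closed under taking subsets, we also give a zero-error adaptive algorithm whose expected number of tests is within a factor $O(\log 2d)$ of optimal, for all $d$ and $\gamma$.

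## I. Introduction

A group test reports whether a pool of items contains a defective, and the aim is to find all defectives with few tests [1], [2]. A physical sample can be split only a limited number of times. Gandikota *et al.* [3] modeled this by allowing each item to enter at most $\gamma$ tests. For a uniformly random set of $d$ defectives among $n$ items, Tan and Scarlett [4] showed that the optimal number of adaptive tests has order $\gamma d(n/d)^{1/\gamma}$ in broad scaling regimes.

In applications, the defective set is rarely uniform. Risks differ between individuals, and infections cluster in households and along contacts. One would expect to gain by choosing the pools to fit this structure and by adapting them as outcomes arrive, particularly when each sample can be used only a few times.

We show that when $\gamma\ge3$ and the defectives are sufficiently sparse, these two options together save at most a constant factor, whatever the prior. With somewhat stronger sparsity and $\gamma\to\infty$, they save nothing to first order. The structure can be left entirely to the decoder.

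### A. Problem Setup

The items are $[n]=\{1,\dots,n\}$, and the defective set $\mathcal D$ has size at most $d$, where $d\ge1$. A test is positive exactly when its pool meets $\mathcal D$. An algorithm is *$\gamma$-divisible* if every run places each item in at most $\gamma$ tests. It errs if its output differs from $\mathcal D$.

We describe knowledge of $\mathcal D$ in one of two ways:

- A *prior* is any distribution on sets of size at most $d$. The error probability is averaged over it.
- A *family* $\mathcal F$ is any collection of such sets. Guarantees must hold for each $\mathcal D\in\mathcal F$. The family is *hereditary* if it is closed under taking subsets.

In the *near-constant tests-per-item design* [6] with $T$ tests, every item independently makes $\gamma$ uniform draws from $[T]$, with replacement, and joins the tests drawn. Error probabilities for this design include the randomness of the draws. A set is *satisfying* if it would produce the observed outcomes.

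### B. Related Work

Our starting point is the following result for the combinatorial prior, which is uniform on the sets of size $d$.

**Theorem 1** [4]. *Suppose that $d=o(n)$, $\gamma=o(\log(n/d))$ and $\gamma d\to\infty$. Every $\gamma$-divisible algorithm with error probability bounded away from one needs at least $e^{-1-o(1)}\gamma d(n/d)^{1/\gamma}$ tests. When $(n/d)^{1/\gamma}$ is an integer, an adaptive splitting algorithm makes no errors and uses at most $\gamma d(n/d)^{1/\gamma}$ tests.*

The same paper analyzes the near-constant tests-per-item design and proves a further converse of order $\gamma d^{1+1/\gamma}$ for it. Gebhard *et al.* [5] sharpened the non-adaptive analysis and extended that converse to general designs. These results all concern the combinatorial prior.

Structured populations have been studied without a divisibility constraint. Independent items with unequal risks are treated in [7], [8], general families in [9], [10], and model-based priors in [11]. We are not aware of an earlier result for $\gamma$-divisible items that is optimal for each prior separately.

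Several ingredients of our proofs have earlier sources:

- The converse combines the counting argument of [4] with the standard device of revealing part of the defective set, as in [12].
- The decoder uses rankings, as in universal decoding [14], and is analyzed by Gallager's method [13].
- The proof of the moment inequality repeatedly removes an extremal link, a step taken from the spread method [15], [16].
- The lists in the adaptive algorithm use a binomial potential of the kind found in mistake trade-offs for online learning [17], [18].

### C. Overview of the Paper

- Section II defines the local counting bound $B_\gamma(\mathcal F)$ and shows that it applies to adaptive algorithms (Theorem 2). For hereditary families, we attain it within a factor $O(\log 2d)$, in expectation and with zero error (Theorem 3).
- Section III contains the main result, an error bound for the random design on an arbitrary family (Theorem 4). It yields the comparison with adaptive algorithms, up to an additive term depending on $d$ and $\gamma$ (Corollary 1). Theorem 5 shows that the exponent in this term is essentially optimal for fixed $\gamma$. The main technical step is Lemma 2.

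**Notation.** Logarithms are natural unless a base is shown, and $\binom T{\le j}=\sum_{i\le j}\binom Ti$. We write $\mathcal F_k$ for the members of $\mathcal F$ of size $k$. The *link* of a set $S$ is $\mathcal F/S=\{F\setminus S:S\subseteq F\in\mathcal F\}$. A family is *$r$-uniform* if all its members have size $r$.

## II. The Adaptive Setting

### A. Information-Theoretic Lower Bound for General Families

**Definition 1.** The *local counting bound* $B_\gamma(\mathcal F)$ is the least integer $B\ge0$ such that, for all $S\subseteq[n]$ and $k\ge1$,

$$
\big|\{F\in\mathcal F:\ S\subseteq F,\ |F\setminus S|\le k\}\big|\le\binom B{\le\gamma k}.\tag{1}
$$

**Theorem 2** (Local Counting Bound). *Consider a $\gamma$-divisible algorithm, possibly adaptive, that uses at most $T$ tests.*

*(a) If it is deterministic and correct on every member of $\mathcal F$, then $T\ge B_\gamma(\mathcal F)$.*

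*(b) If it is randomized and errs with probability at most $1/2$ on each member, then $T\ge(B_\gamma(\mathcal F)-1)/2$.*

*Proof.* See Section II-C. ∎

By part (b) and Markov's inequality, a zero-error algorithm uses at least $(B_\gamma(\mathcal F)-1)/4$ tests in expectation on some member of $\mathcal F$.

### B. Adaptive Algorithm for Hereditary Families

Hereditary families describe situations in which exposure is structured but any exposed individual may remain healthy.

**Theorem 3** (Adaptive Algorithm Performance). *Let $\gamma\ge1$, and let $\mathcal F$ be a hereditary family whose largest member has size $d\ge1$. There is a randomized $\gamma$-divisible adaptive algorithm that, for every $\mathcal D\in\mathcal F$, always returns $\mathcal D$ and uses at most $33B_\gamma(\mathcal F)\log_2(2d)$ tests in expectation.*

*Proof.* See Section II-D. ∎

Heredity cannot be dropped. The family of all $d$-subsets of $[d+1]$ has $B_\gamma\le\lceil\log_2(d+1)\rceil$. It nevertheless requires $\Omega(d)$ tests, since only individual tests are informative [9].

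The algorithm maintains lists of suspects of several sizes, provided by the next lemma.

**Lemma 1.** *Let $\mathcal F$ be as in Theorem 3, let $1\le k\le d$, and put $f_k=|\mathcal F_k|$. There is a deterministic procedure that maintains a growing list $H_k$ of at most $kf_k^{1/k}$ items. It updates the list after each* report*, meaning an item of $\mathcal D\setminus H_k$ that has not been reported before. If $\mathcal D\in\mathcal F$, at most $k-1$ reports are possible.*

*Proof.* The procedure keeps integers $h,j$ and a $j$-uniform family $\mathcal G$ with $|\mathcal G|<\binom{h+j}j$. Initially $\mathcal G=\mathcal F_k$, $j=k$ and $h=\lfloor kf_k^{1/k}\rfloor$. The invariant holds because $\binom{h+k}k\ge((h+k)/k)^k>f_k$.

While some item belongs to at least $\binom{h+j-1}{j-1}$ members of $\mathcal G$, add it to $H_k$, delete those members, and decrease $h$ by one. Pascal's identity preserves the invariant. When $h=0$ the family is empty, so the list obeys the stated size bound.

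On a report $x$, replace $\mathcal G$ by $\mathcal G/\{x\}$, decrease $j$ by one, and resume adding items. This preserves the invariant because $x$ did not qualify for the list.

Suppose that $x_1,\dots,x_k$ are reported. By heredity, they form a member of $\mathcal F_k$. Its unreported part is never deleted from $\mathcal G$, since no $x_i$ is listed before it is reported. Just before the last report, we therefore have $j=1$ and $\{x_k\}\in\mathcal G$. But then $x_k$ would have been listed, a contradiction. ∎

We also use the splitting routine of [4] with depth $g$ and branching factor $c$. It tests pools of size at most $c^{g-1}$ and repeatedly divides each positive pool into at most $c$ nearly equal parts, ending with individual tests. On $v$ items containing $z$ defectives, it tests each item at most $g$ times and uses at most

$$
\lceil v/c^{g-1}\rceil+(g-1)cz\tag{2}
$$

tests.

Write $B=B_\gamma(\mathcal F)$. Since $2^d\le|\mathcal F|\le2^B$, we have $B\ge d$. The *levels* are the powers of two $k=1,2,4,\dots$ not exceeding $d$. For each level, set

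$$
g_k=\min\{\gamma,\lfloor B/k\rfloor\},\qquad c_k=\big\lceil f_k^{1/(g_kk)}\big\rceil.
$$

**Algorithm 1.** Initialize $H_k$ for every level. Assign the items independently and uniformly to $d$ batches, and process each batch in turn as follows.

1. Declare items on no list to be non-defective. Assign every other item to the largest level whose list contains it.
2. For each level $k$, resolve its items by splitting with parameters $(g_k,c_k)$.
3. For each level $k$, if the batch contains a defective outside $H_k$, report one such item to that list.

### C. Proof of Theorem 2 (Local Counting Bound)

Fix $S$, $k$ and a deterministic algorithm. For an input $F$ counted in (1), record the indices of the positive tests that avoid $S$. Each such test contains an item of $F\setminus S$, so the record is a subset of $[T]$ of size at most $\gamma k$.

The set $S$ and the record determine the whole run, because a test is positive exactly when it meets $S$ or its index is recorded. The algorithm is thus correct on at most $\binom T{\le\gamma k}$ of these inputs. This proves (a).

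For (b), some choice of the random bits is correct on at least half of the inputs counted in (1). Their number is therefore at most $2\binom T{\le\gamma k}\le\binom{2T+1}{\le\gamma k}$. ∎

### D. Proof of Theorem 3 (Adaptive Algorithm Performance)

Lemma 1 with $k=1$ gives $\mathcal D\subseteq H_1$, so the algorithm is correct. Each item enters at most one call of the splitting routine, so the algorithm is $\gamma$-divisible.

*Defectives at one level.* Let $Z_k$ be the total number of defectives assigned to level $k$. We claim that $\mathbb E Z_k\le4k$. This is immediate if $2k>d$. Otherwise, every such defective is outside $H_{2k}$ when its batch begins.

Before a batch, let $s$ be the number of remaining batches and $w$ the number of unprocessed defectives outside $H_{2k}$. Let $J$ be $2k-1$ minus the number of reports made to $H_{2k}$, and set $\Psi=J(1+w/s)$. By Lemma 1, $J\ge0$, and $J\ge1$ whenever $w\ge1$. Given the past, the number $Z$ of these $w$ items in the next batch is $\mathrm{Binomial}(w,1/s)$.

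Suppose that $s\ge2$. Since the list only grows, the next potential satisfies

$$
\Psi'\le\big(J-\mathbf 1\{Z\ge1\}\big)\Big(1+\frac{w-Z}{s-1}\Big).
$$

Direct calculation gives

$$
\mathbb E\,\frac{w-Z}{s-1}=\frac ws,\qquad
\mathbb E\,\frac{(w-Z)\mathbf 1\{Z\ge1\}}{s-1}=\frac ws-\mathbb P(Z=1).
$$

Hence $\mathbb E[Z+\Psi']\le\Psi$. If $s=1$, then $Z=w\le\Psi$. Summing over the batches, $\mathbb EZ_k$ is at most the initial potential, which is at most $2(2k-1)$. This proves the claim.

*Number of tests.* At most $kc_k^{g_k}$ items are ever assigned to level $k$. By (2), the expected cost of this level is at most

$$
d+kc_k+4k(g_k-1)c_k\le d+8g_kk f_k^{1/(g_kk)}.
$$

If $\gamma k\le B$, then $g_k=\gamma$ and $f_k\le(eB/(\gamma k))^{\gamma k}$. Otherwise $B/2\le g_kk\le B$ and $f_k\le2^B$. In both cases $g_kkf_k^{1/(g_kk)}\le4B$. Each level therefore costs at most $33B$, and there are at most $\log_2(2d)$ levels. ∎

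## III. The Non-Adaptive Setting

From now on, $\mathcal F$ is arbitrary and need not be hereditary.

### A. Achievability Bound for the Near-Constant Tests-Per-Item Design

For $\gamma\ge2$ and a parameter $\nu\in[\frac1{\gamma-1},1]$, define

$$
\alpha=\frac{\gamma\nu}{1+\nu}\ge1,\qquad
\delta=\max\Big\{\min\{1,\alpha-1\},\ \frac1{\log(ed)}\Big\}\in(0,1].\tag{3}
$$

**Theorem 4** (Random Design Performance). *Let $\mathcal F$ be any family of sets of size at most $d$. Let $\gamma,\nu,\delta$ be as above, let $\zeta\in(0,1]$, and suppose that*

$$
T\ge\frac{\gamma d^{1+\nu}}{\nu\zeta^2}.\tag{4}
$$

*Under the near-constant tests-per-item design, there is a decoder whose error probability, for every $\mathcal D\in\mathcal F$, is at most*

$$
\frac{10^6}{\delta^2}\left(\frac{e^{2\zeta}\big(B_\gamma(\mathcal F)+\gamma d\big)}T\right)^{\gamma\nu}+d\Big(\frac{\gamma d}T\Big)^\gamma.\tag{5}
$$

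*Proof.* See Section III-D. ∎

We apply this theorem to the family of inputs on which a competing algorithm succeeds.

**Corollary 1** (Universality). *Take any prior on sets of size at most $d$. Suppose that some $\gamma$-divisible algorithm, possibly adaptive and randomized, uses at most $T_0$ tests and has error probability $\epsilon_0$. Let $P_e$ be the error probability of the near-constant tests-per-item design with $T$ tests and maximum a posteriori (MAP) decoding.*

*(a) If $\gamma\ge3$, $a\in(1,2]$ and $\epsilon\in(0,1)$, then $P_e\le\epsilon_0+\epsilon$ whenever*

$$
T\ge\frac{10^8}{(a-1)^2\epsilon}\Big(T_0+\gamma^2d^{1+a/(\gamma-1)}\Big).
$$

*(b) If $\gamma\to\infty$ and $T_0\ge\gamma^2d^{1+c}$ for a fixed $c\in(0,1]$, then $P_e\le\epsilon_0+o(1)$ for some $T=(1+o(1))T_0$.*

*(c) If $\gamma=2$ and $\epsilon\in(0,1)$, then $P_e\le\epsilon_0+\epsilon$ whenever $T\ge C\epsilon^{-1/2}(T_0\log(ed)+d^2)$, where $C$ is an absolute constant.*

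*Proof.* Fix the algorithm's random bits so that its error probability is at most $\epsilon_0$. Let $\mathcal F$ consist of the sets of size at most $d$ on which it is then correct. Theorem 2(a) gives $B_\gamma(\mathcal F)\le T_0$. Since MAP decoding minimizes the error probability, $P_e$ is at most $\epsilon_0$ plus (5).

For (a), take $\nu=a/(\gamma-1)$ and $\zeta=1$. Then (4) holds, $\gamma\nu\ge1$, and $\alpha-1=(a-1)/(1+\nu)$, so $\delta\ge(a-1)/2$. Each term of (5) is at most $\epsilon/2$.

For (b), take $\nu=c$, $\zeta=\gamma^{-1/3}$ and $T=\lceil e^{3\zeta}(T_0+\gamma d)\rceil$. For large $\gamma$, condition (4) holds and $\delta=1$. The bound (5) is then at most $10^6e^{-c\gamma^{2/3}}+\gamma^{-\gamma}$.

For (c), take $\nu=\zeta=1$, so that $\delta=1/\log(ed)$, and use $\log(ed)\le d$. ∎

*Comparisons.* With the parameters of part (a), Theorems 2 and 4 determine the optimal number of tests for every family satisfying $B_\gamma(\mathcal F)\ge\gamma^2d^{1+a/(\gamma-1)}$. For $\gamma\ge3$, fixed $a$, and a fixed error probability in $(0,1/2]$, it is $\Theta(B_\gamma(\mathcal F))$ with or without adaptivity.

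To see the size of this range, consider the combinatorial prior with fixed $\gamma\ge3$ and $d=\Theta(n^\theta)$. For $a$ close to one, the additive term is negligible whenever $\theta<(\gamma-1)/(2\gamma-1)$. This limit approaches $1/2$ as $\gamma$ grows, and beyond $1/2$ adaptivity is known to help [5].

For a structured example, let $\gamma\ge3$, and suppose that the defectives lie in at most $s$ households, each of size $w\le(n/s)^{1/\gamma}$. Splitting that keeps households together until the last stage uses $O(\gamma s(n/s)^{1/\gamma})$ tests. This improves on the unstructured count for $d=sw$ by a factor of order $w^{1-1/\gamma}$. Whenever the additive term is negligible, Corollary 1(a) gives the same order of saving in one stage, with pools that ignore the households.

### B. Converse Bound for the Additive Term

The exponent $1+a/(\gamma-1)$ in Corollary 1(a) cannot be replaced by any number below $1+1/(\gamma-1)$.

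**Theorem 5** (Design-Specific Converse). *Fix $\gamma\ge2$ and $0<\tau<1/(\gamma-1)$. There exist $c>0$ and, for each large $d$, a prior on sets of size $d$ with the following properties. A $\gamma$-divisible adaptive algorithm has zero error with $O(d^{1+\tau})$ tests. Under the near-constant tests-per-item design with $\lceil d^{1+\tau+c}\rceil$ tests, every decoder has error probability $1-o(1)$.*

*Proof.* See Section III-E. ∎

### C. Preliminary Definitions and Results

A competitor to $\mathcal D$ is obtained by removing $k$ defectives and inserting other items. Condition (1) limits the possible insertions, but a direct union bound also pays for the $\binom dk$ possible removals. This would cost a power of $d$ in the number of tests. The next lemma shows that, on average over any family, $\binom dk$ can be replaced by $O(\delta^{-2})^k$.

Fix $\beta>0$ and the parameters in (3), and put

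$$
b_k=\frac{\beta^{\gamma k}}{(\gamma k)!},\qquad A=\Big(\frac{20e^3}\delta\Big)^2,\qquad p=1+\nu.
$$

**Definition 2.** An $r$-uniform family $\mathcal G$ is *bounded* if $|\mathcal G/S|\le b_{r-|S|}$ whenever $|S|\le r$. Its *link moments* are

$$
L_k(\mathcal G)=\sum_{|R|=r-k}|\mathcal G/R|^{p},
$$

with $L_k(\mathcal G)=0$ for $k>r$.

Subfamilies and links of a bounded family are bounded.

**Lemma 2** (Moment Inequality). *If $\mathcal G$ is bounded and $r$-uniform with $r\le d$, then $L_k(\mathcal G)\le A^kb_k^\nu|\mathcal G|$ for every $k\ge0$.*

*Proof.* Let $\Phi_0\equiv1$. For $k\ge1$, let $\Phi_k(0)=0$ and

$$
\Phi_k(t)=A^kb_k^\nu\exp\big(-k^{1+\delta}t^{-\delta}\big),\qquad t>0.
$$

These functions are nondecreasing in $t$. We prove the stronger bound

$$
L_k(\mathcal G)\le|\mathcal G|\,\Phi_k(r)\tag{6}
$$

for all $k$, by induction on $r$ and then on $|\mathcal G|$.

The cases $\mathcal G=\emptyset$, $k=0$ and $k>r$ are immediate. If $r/6<k\le r$, then

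$$
L_k(\mathcal G)\le b_k^\nu\binom rk|\mathcal G|\le64^kb_k^\nu|\mathcal G|,
$$

which gives (6) because $A\ge64e$. Assume from now on that $\mathcal G\neq\emptyset$ and $1\le k\le r/6$.

*Choosing a link.* Put $\lambda=(2e\beta/(\gamma r))^\gamma$, and choose $S$ to maximize $|\mathcal G/S|\lambda^{|S|}$. Write $P=|\mathcal G/S|$ and $s=r-|S|$. Comparing $S$ with a member of $\mathcal G$ gives $P\ge\lambda^s$. If $s\ge1$, then also $P\le b_s\le(e\beta/(\gamma s))^{\gamma s}$. Together with maximality, this gives

$$
s\le r/2,\qquad|\mathcal G/(S\setminus Y)|\le\lambda^{|Y|}P\quad\text{for all }Y\subseteq S.\tag{7}
$$

Let $\mathcal G'$ consist of the members that do not contain $S$, so that $|\mathcal G'|=|\mathcal G|-P$. By the induction hypothesis for $\mathcal G'$, it suffices to prove

$$
L_k(\mathcal G)-L_k(\mathcal G')\le P\,\Phi_k(r).\tag{8}
$$

*Bounding the change in the moment.* For $R$ of size $r-k$, put $Y=S\setminus R$, $y=|Y|$ and $Q=R\setminus S$. Then $|Q|=s+y-k$, and

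$$
|\mathcal G/R|-|\mathcal G'/R|=|(\mathcal G/S)/Q|,\qquad
|\mathcal G/R|=|(\mathcal G/(S\setminus Y))/Q|.
$$

Only sets with $y\le k$ contribute to (8). For these, the families $\mathcal G/S$ and $\mathcal G/(S\setminus Y)$ have uniformity at most $t:=2r/3$, so (6) applies to both.

If $Y=\emptyset$, then $\mathcal G'/R$ is empty. These terms contribute exactly $L_k(\mathcal G/S)$, which is at most $P\Phi_k(t)$.

Now fix $Y\ne\emptyset$. We use $u^p-v^p\le p(u-v)u^\nu$ for $u\ge v\ge0$, and then apply Hölder's inequality to the sum over $Q$. By (6) and (7), the contribution of $Y$ is at most

$$
p\,L_{k-y}(\mathcal G/S)^{1/p}\,L_k(\mathcal G/(S\setminus Y))^{\nu/p}
\le pP\,\Phi_k(t)\left(\lambda^{\nu y}\frac{\Phi_{k-y}(t)}{\Phi_k(t)}\right)^{1/p}.\tag{9}
$$

We have $b_{k-y}/b_k\le(\gamma k/\beta)^{\gamma y}$ and $k^{1+\delta}-(k-y)^{1+\delta}\le2yt^\delta$. Hence (9) is at most $pP\Phi_k(t)x^y$, where

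$$
x=(e^2/A)^{1/p}(2ek/r)^\alpha.
$$

There are at most $\binom ry$ choices of $Y$ of size $y$. Summing and using Bernoulli's inequality gives

$$
L_k(\mathcal G)-L_k(\mathcal G')\le P\Phi_k(t)\big[1+p\big((1+x)^r-1\big)\big]\le P\Phi_k(t)e^{2rx}.\tag{10}
$$

*Closing the induction.* We claim that

$$
(2ek/r)^\alpha\le4e^2(k/r)^{1+\delta}.
$$

Since $2ek/r<1$, this is clear when $\alpha\ge1+\delta$. Otherwise $\delta=1/\log(ed)$, and the claim follows from $\alpha\ge1$ and $(r/k)^\delta\le e$.

Since $p\le2$, we also have $(e^2/A)^{1/p}\le eA^{-1/2}$. Using $\log(3/2)>2/5$, we obtain

$$
2rx\le\tfrac25\delta\,k^{1+\delta}r^{-\delta}
\le\big((3/2)^\delta-1\big)k^{1+\delta}r^{-\delta}
=k^{1+\delta}(t^{-\delta}-r^{-\delta}).
$$

Thus $\Phi_k(t)e^{2rx}\le\Phi_k(r)$, and (10) implies (8). ∎

An ordering of the family turns this average bound into a bound for each member.

**Corollary 2.** *A bounded $r$-uniform family with $r\le d$ can be ordered so that the following holds. For $R\subseteq F$, let $N(F,R)$ be the position of $F$ among the members containing $R$. Then every member $F$ satisfies*

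$$
\sum_{\emptyset\ne X\subseteq F}(2A)^{-|X|}\left(\frac{N(F,F\setminus X)}{b_{|X|}}\right)^\nu\le1.\tag{11}
$$

*Proof.* For any nonempty subfamily $\mathcal G$, double counting gives

$$
\sum_{F\in\mathcal G}\ \sum_{X\subseteq F,\,|X|=k}|\mathcal G/(F\setminus X)|^\nu=L_k(\mathcal G).
$$

Consider the left side of (11) with $|\mathcal G/(F\setminus X)|$ in place of $N(F,F\setminus X)$. By Lemma 2, its average over $F\in\mathcal G$ is at most $\sum_{k\ge1}2^{-k}=1$. Starting from the whole family, place last a member for which this quantity is at most one, and order the remaining members recursively. ∎

### D. Proof of Theorem 4 (Random Design Performance)

Put $B=B_\gamma(\mathcal F)$ and $\beta=B+\gamma d$. For $k\le d$,

$$
\binom B{\le\gamma k}\le\binom{B+\gamma k}{\gamma k}\le b_k.
$$

Each $\mathcal F_r$ is therefore bounded. Order it as in Corollary 2, and compute $N(F,R)$ within $\mathcal F_{|F|}$. These orders do not depend on the design.

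*The decoder.* For $0\le u\le\gamma k$, define

$$
q(k,u)=\frac{(\gamma k)!}{(\gamma k-u)!}\cdot\frac{(\gamma d)^{\gamma k-u}}{T^{\gamma k}},
$$

and set $q(k,u)=0$ for $u>\gamma k$. Fix a set of at most $\gamma d$ tests, $u$ of which are marked. Then $q(k,u)$ bounds the probability that $\gamma k$ independent draws all land in this set and cover the marked tests. This follows from a union bound over the ways to assign a distinct draw to each marked test.

Let $U(R)$ be the number of positive tests that contain no item of $R$. For $R\subsetneq F\in\mathcal F$, define the score

$$
\sigma(F,R)=2^kN(F,R)\,q(k,U(R)),\qquad k=|F\setminus R|,
$$

and put $\sigma(F,F)=0$. Say that $F$ *beats* $F'$ if $\sigma(F,F\cap F')<\sigma(F',F\cap F')$. The decoder returns the satisfying member of $\mathcal F$ that beats every other satisfying member. There is at most one such member, and if there is none, the decoder fails.

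Fix $\mathcal D=F$. An error requires a satisfying $F'\in\mathcal F\setminus\{F\}$ that $F$ does not beat.

*Nested competitors.* If $F'\supsetneq F$, then $U(F)=0$ and $\sigma(F',F)>0$, so $F$ beats $F'$. If some $F'\subsetneq F$ is satisfying, then all draws of some defective land in tests occupied by other defectives. This has probability at most $d(\gamma d/T)^\gamma$, which is the second term of (5).

*Other competitors.* Fix a nonempty $X\subseteq F$, and put $k=|X|$ and $R=F\setminus X$. Let $\mathcal E_X$ be the event that some satisfying $F'\in\mathcal F$, with $F'\cap F=R$ and $F'\ne R$, has $\sigma(F',R)\le\sigma(F,R)$.

Condition on the draws of the items in $F$. This fixes the outcomes, the number $u=U(R)$, and all scores. The draws of $F'\setminus F$ remain independent and uniform, so a competitor with $|F'\setminus R|=j$ is satisfying with probability at most $q(j,u)$.

For fixed $j$, the ranks $N(F',R)$ are distinct positive integers. If $q(j,u)>0$, at most $\sigma(F,R)/(2^jq(j,u))$ competitors therefore have a small enough score. Summing over $j\ge1$ bounds the conditional probability of $\mathcal E_X$ by $\sigma(F,R)$. Since $\min\{1,z\}\le z^\nu$,

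$$
\mathbb P(\mathcal E_X)\le\mathbb E\big[\sigma(F,R)^\nu\big].\tag{12}
$$

*Collisions among defectives.* Put $W=\gamma k-U(R)$. Using $(\zeta\gamma k)^W/W!\le e^{\zeta\gamma k}$, we get

$$
b_k\,q(k,U(R))=\Big(\frac\beta T\Big)^{\gamma k}\frac{(\gamma d)^W}{W!}
\le\Big(\frac{e^\zeta\beta}T\Big)^{\gamma k}\Big(\frac d\zeta\Big)^W.\tag{13}
$$

Reveal the draws of $R$ first, and then the $\gamma k$ draws of $X$ one at a time. The variable $W$ counts the draws of $X$ that land in an already occupied test. Each does so with conditional probability at most $\gamma d/T$. Hence, by (4),

$$
\mathbb E\big[(d/\zeta)^{\nu W}\big]\le\exp\Big(\gamma k\cdot\frac{\gamma d}T\cdot\frac{d^\nu}\zeta\Big)\le e^{\zeta\gamma\nu k}.\tag{14}
$$

*Combining the bounds.* Let $\xi=(e^{2\zeta}\beta/T)^{\gamma\nu}$. Equations (12)–(14) give

$$
\mathbb P(\mathcal E_X)\le(2\xi)^k\left(\frac{N(F,F\setminus X)}{b_k}\right)^\nu.
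$$

If $4A\xi\le1$, then $(2\xi)^k\le4A\xi\,(2A)^{-k}$ for all $k\ge1$, and (11) yields

$$
\mathbb P\Big(\bigcup_X\mathcal E_X\Big)\le4A\xi.
$$

This bound is trivial if $4A\xi>1$. Finally, $4A=1600e^6\delta^{-2}\le10^6\delta^{-2}$, which gives the first term of (5). ∎

### E. Proof of Theorem 5 (Design-Specific Converse)

Choose $c>0$ with $(\gamma-1)(\tau+2c)+\gamma c<1$. Set $k=\lceil d^{\tau+2c}\rceil=o(d)$ and $\ell=\lceil d^{1-2c}\rceil$. Take disjoint sets $S$ and $V$ with $|S|=d-k$ and $|V|=k\ell^\gamma$. Let $\mathcal D=S\cup X$, where $X$ is a uniformly random $k$-subset of $V$. By (2), splitting on $V$ recovers $X$ with at most $\gamma k\ell=O(d^{1+\tau})$ tests.

Now use the random design with $T=\lceil d^{1+\tau+c}\rceil$. The expected number of repeated draws among the items of $S$ is at most $(\gamma d)^2/T=o(d)$. With probability $1-o(1)$, these items therefore occupy at least $d$ tests. Since $kd/T\to\infty$, with probability $1-o(1)$ some $x\in X$ also makes its first draw in one of those tests.

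Fix such an $x$. Call $x'\in V\setminus X$ a *substitute* if its first draw is occupied by $S$ and its other draws equal those of $x$. Replacing $x$ by a substitute changes no outcome. Conditionally on the draws of $\mathcal D$, each item of $V\setminus X$ is independently a substitute with probability at least $d/T^\gamma$, and

$$
(|V|-k)\frac d{T^\gamma}=(1+o(1))\,d^{\,1-(\gamma-1)(\tau+2c)-\gamma c}\longrightarrow\infty.
$$

The number of satisfying sets in the support of the prior thus tends to infinity in probability. The posterior is uniform on these sets, so every decoder succeeds with probability $o(1)$. ∎

## IV. Conclusion

For $\gamma\ge3$ and any prior on sets of size at most $d$, the near-constant tests-per-item design matches every $\gamma$-divisible adaptive algorithm up to a constant factor, an additive term $\gamma^2d^{1+a/(\gamma-1)}$, and a small fixed increase in error probability. The factor tends to one when $\gamma\to\infty$ and the adaptive algorithm uses at least $\gamma^2d^{1+\Omega(1)}$ tests. For hereditary families, adaptivity removes the additive term at the cost of a factor $O(\log 2d)$.

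Our results concern the number of tests, and the decoder searches over the whole family. It remains open which structured priors admit the same guarantees in polynomial time, and how far the logarithmic factors in Theorem 3 and Corollary 1(c) can be reduced.
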